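# One Step Ahead vs. the Whole Horizon: The Price of Limited Look-Ahead in On-line Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized maximum likelihood (NML) attains the minimax regret $R_n$ for sequential prediction with log loss, but it plans up to the end of the game. Sequential NML (SNML) plans one step ahead. Kotłowski and Grünwald showed that, on a compact subset of a fixed exponential family, this costs only an additive constant. We study how the regret depends on the look-ahead $h$ in general.

Our main result concerns Gaussian and other well-conditioned exponential families with an arbitrary compact convex parameter set. The best regret achievable by NML with look-ahead $h$ is of order $R_{n^2/h}$, with constants that depend neither on the dimension nor on the parameter set. Thus SNML pays after $n$ rounds what NML pays after $n^2$ rounds, and on Sobolev classes it squares the minimax regret.

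For arbitrary i.i.d. models, look-ahead $h$ gives regret $O((n/h)R_h)$, and look-ahead equal to the current time is minimax up to a factor $O(\log n)$. Both bounds are tight. Finally, among smooth models on a finite alphabet, only exponential families reach $(k/2)\log n$ with look-ahead growing at most linearly.

## 1 Introduction

In on-line density estimation, a forecaster announces in round $t$ a density $P(\cdot\mid x^{t-1})$, sees the outcome $x_t$, and pays $-\log P(x_t\mid x^{t-1})$. Its *regret* is the amount by which its total loss exceeds that of the best single distribution in a given *model*. Nothing is assumed about the origin of the data.

The smallest possible worst-case regret over $n$ rounds, denoted $R_n$, is attained by the NML strategy (Shtarkov, 1987). To make one prediction, NML integrates over all continuations of the data up to round $n$. SNML (Takimoto and Warmuth, 2000; Rissanen and Roos, 2007) integrates over the next outcome only.

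Kotłowski and Grünwald (2011) asked what is lost by this shortcut. For a $k$-dimensional exponential family with a compact convex parameter set, they proved that SNML has regret $\frac k2\log n+O(1)$, just like NML. This suggests that planning ahead is of little value. We show that the conclusion depends on both the fixed dimension and the exponential form, and we measure the value of planning when either is given up. For this purpose we consider *receding-horizon* strategies, which predict as NML would if the game had $h$ rounds left.

We begin with arbitrary i.i.d. models (Theorems 1 and 2). A constant look-ahead $h$ gives regret at most $(1+n/h)R_h$. Look-ahead $t$ in round $t$ gives regret at most $2\sum_{t\le n}R_t/t$. This is $O(R_n)$ whenever $R_n$ is of the order of a positive power of $n$, and it is always $O(R_n\log n)$. Neither bound can be improved in general.

Our main result (Theorem 4) is an equivalence that holds model by model. Take a Gaussian location family, or more generally a well-conditioned exponential family, of any dimension and with any compact convex parameter set. Then for all $1\le h\le n$,

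$$\text{best worst-case regret with look-ahead at most } h\;\asymp\;R_{\lceil n^2/h\rceil}.$$

The reason for the horizon $n^2/h$ is that $h$ imagined outcomes move the mean of $n$ real ones by about $\sqrt h/n$. The strategy therefore pays for resolving the model at that scale, which NML reaches only after $n^2/h$ observations.

It follows that SNML is within a constant factor of minimax exactly when $R_{n^2}=O(R_n)$. This holds in fixed dimension, because $\log n^2=2\log n$. When $R_n$ grows polynomially, look-ahead of order $n$ is necessary as well as sufficient.

Lastly, we prove a converse to the theorem of Kotłowski and Grünwald (Theorem 5). For a smooth model on a finite alphabet that is not an exponential family, any look-ahead $O(t)$ gives a coefficient of $\log n$ strictly above $k/2$. Slightly superlinear look-ahead restores $k/2$.

**Related Work** Hedayati and Bartlett (2012) and Bartlett et al. (2013) studied when SNML coincides with (conditional) NML, so that look-ahead is irrelevant. Watanabe and Roos (2015) studied asymptotic minimaxity without knowledge of the horizon. Luo and Schapire (2014) ran minimax algorithms with a fictitious random horizon in other games. We know of no earlier bounds for receding-horizon NML as a function of the look-ahead. Our lower bounds concern these strategies, and do not apply to every strategy that is ignorant of the horizon.

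The closest work to Section 4 is Mourtada (2023). He identified the minimax regret of Gaussian location models with the logarithm of the Wills functional (see Vitale, 1996), and characterized it by covering numbers and local Gaussian widths. His results describe the case of full look-ahead, and the covering argument in Proposition 4 is of the same kind as his.

Shorter look-ahead requires control of the *derivative* of the Wills functional, which Lemma 3 provides. Its proof uses the observation of Fathi (2019) that the Hessian of a convex potential is a Stein kernel for the law of its gradient. The quantity $\Lambda$ appearing there is a Gaussian offset complexity in the sense of Liang et al. (2015).

Section 6 exploits the gap between observed and expected information. Takeuchi and Barron (2024) showed that this gap spoils the constant term in the regret of Bayes mixtures. Here it spoils the leading term.

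Section 2 fixes notation. Section 3 treats arbitrary models, and Section 4 proves the main theorem. Section 5 gives examples, Section 6 treats smooth parametric models, and Section 7 concludes.

## 2 Notation and Definitions

### 2.1 Models and Regret

A model is a set $\{P_\theta:\theta\in\Theta_0\}$ of densities with respect to a $\sigma$-finite measure $dx$ on $\mathcal X$, extended to sequences by independence. We assume that the suprema over $\theta$ below are measurable. We consider only sequences whose maximum likelihood is positive and finite. For $t\le N$, let

$$S_N(x^t)=\int\sup_\theta P_\theta(x^t,y^{N-t})\,dy^{N-t}.$$

In particular, $S_t(x^t)$ is the maximum likelihood. The regret of a strategy $P$ and its worst case are

$$\mathcal R(P;x^n)=\log\frac{S_n(x^n)}{\prod_{t\le n}P(x_t\mid x^{t-1})},\qquad \mathcal R(P;n)=\sup_{x^n}\mathcal R(P;x^n).$$

By Shtarkov's theorem, $\inf_P\mathcal R(P;n)=R_n:=\log S_n(\emptyset)$. We assume $R_1<\infty$. The sequence $R_n$ is nondecreasing, and $R_n\le nR_1$.

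For a weight $w:\Theta_0\to[0,1]$ with supremum $1$, put

$$Z_h(w)=\int\sup_\theta w(\theta)P_\theta(y^h)\,dy^h.$$

Moving one integral inside the supremum shows that $1=Z_0(w)\le Z_1(w)\le\dots\le Z_h(w)\le e^{R_h}$. The *normalized likelihood* of $x^t$ is the weight $w(\theta)=P_\theta(x^t)/S_t(x^t)$. It satisfies

$$S_{t+h}(x^t)=S_t(x^t)\,Z_h(w).\tag{1}$$

### 2.2 Receding-Horizon Strategies

A *schedule* is a sequence of integers $N_1\le N_2\le\cdots$ with $N_t\ge t$. The corresponding receding-horizon strategy predicts in round $t$ as NML with horizon $N_t$:

$$P(x_t\mid x^{t-1})=\frac{S_{N_t}(x^t)}{S_{N_t}(x^{t-1})}.$$

Its *look-ahead* in round $t$ is $N_t-t+1$. We write $P^{(h)}$ for the strategy with constant look-ahead $h$, so that $P^{(1)}$ is SNML. We write $P^{\rm lin}$ for the strategy with look-ahead $t$, that is, $N_t=2t-1$.

For $N>t$, the price of moving the horizon from $N-1$ to $N$ is

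$$\Delta_N(x^t)=\log\frac{S_N(x^t)}{S_{N-1}(x^t)}\ge0.$$

## 3 Regret Bounds for Arbitrary Models

This section rests on two propositions, both of which are used again later. The first says that regret arises only when the horizon moves, and that looking ahead replaces the price of such a move by an average over imagined data.

**Proposition 1** *For every schedule,*

$$\mathcal R(P;x^n)=R_{N_1}+\sum_{t=1}^{n-1}\log\frac{S_{N_{t+1}}(x^t)}{S_{N_t}(x^t)}-\log\frac{S_{N_n}(x^n)}{S_n(x^n)}.\tag{2}$$

*The last logarithm lies in $[0,R_{N_n-n}]$. Moreover, for $s\le t\le M\le N$,*

$$\frac{S_N(x^s)}{S_M(x^s)}=\mathbb E\left[\frac{S_N(X^t)}{S_M(X^t)}\right],\tag{3}$$

*where $X^t$ is the random continuation of $x^s$ with density $S_M(x^t)/S_M(x^s)$.*

**Proof:** The total loss is $\sum_t\log\big(S_{N_t}(x^{t-1})/S_{N_t}(x^t)\big)$. Pairing the numerator of term $t+1$ with the denominator of term $t$ gives (2). The range of the last logarithm follows from (1). Equation (3) restates $S_N(x^s)=\int S_N(x^t)\,dx_{s+1}\cdots dx_t$, since $S_N$ vanishes wherever $S_M$ does. ■

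The second proposition shows that no past can concentrate the cost of $h$ future rounds in the last of them.

**Proposition 2** *Let $w$ be the normalized likelihood of $x^t$, and let $h\ge1$. Then*

$$\Delta_{t+h}(x^t)\le\frac{R_h}h\qquad\text{and}\qquad\Delta_{t+h}(x^t)\le\frac2{h+1}\log Z_h(\sqrt w).$$

**Proof:** By (1), $\Delta_{t+h}(x^t)=\log Z_h(w)-\log Z_{h-1}(w)$. For $h=1$ both claims follow from $w\le\sqrt w\le1$.

Let $h\ge2$ and $p=h/(h-1)$, and write $y_{-i}$ for $y^h$ with its $i$th entry removed. The Loomis–Whitney inequality for product measures (Finner, 1992) states that, for every measurable $g\ge0$ on $\mathcal X^{h-1}$,

$$\int\prod_{i=1}^hg(y_{-i})^{1/(h-1)}\,dy^h\le\Big(\int g\Big)^p.$$

Take $g=\sup_\theta w(\theta)P_\theta$. Each entry of $y^h$ occurs in $h-1$ factors, so the integrand is at least $\sup_\theta w(\theta)^pP_\theta(y^h)$. Hence $Z_h(w^p)\le Z_{h-1}(w)^p$.

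If $\lambda\in(0,1)$ and $\lambda p+(1-\lambda)\beta=1$, Hölder's inequality now gives

$$\log Z_h(w)\le\lambda p\log Z_{h-1}(w)+(1-\lambda)\log Z_h(w^\beta).$$

For $\beta=0$ we have $\lambda p=1$ and $1-\lambda=1/h$, which is the first claim. For $\beta=1/2$ we have $\lambda p<1$ and $1-\lambda=2/(h+1)$. Since $Z_{h-1}(w)\ge1$, the second claim follows. ■

**Theorem 1** *For every model and all $n,h\ge1$,*

$$\mathcal R(P^{(h)};n)\le\Big(1+\frac{n-1}h\Big)R_h,\qquad \mathcal R(P^{\rm lin};n)\le2\sum_{t=1}^n\frac{R_t}t\le2(1+\log n)R_n.$$

**Proof:** Drop the last term of (2). For $P^{(h)}$, the $t$th summand is $\Delta_{t+h}(x^t)\le R_h/h$. For $P^{\rm lin}$, it is $\Delta_{2t}(x^t)+\Delta_{2t+1}(x^t)\le R_t/t+R_{t+1}/(t+1)$. ■

These are, up to constants, the guarantees one would get by restarting NML on blocks and discarding the past. The theorem shows that they survive conditioning on an adversarial past. The first bound is tight by Section 5.3. The logarithmic factor in the second is also needed.

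**Theorem 2** *Let $n=2^{J+1}$ with $J\ge1$. There is a finite model with $R_n\le2J$ and $\mathcal R(P^{\rm lin};n)\ge0.09J^2-2J$.*

**Proof:** Take unit-covariance Gaussians on $\mathbb R^{2J}$ with means $(2^{-j/2}\sigma,e_j)$, where $\sigma\in\{\pm1\}^J$, $1\le j\le J$, and $e_j$ is a standard basis vector. There are $J2^J$ of them, so $R_m\le2J$ for every $m$.

For $2^j\le t<2^{j+1}$, choose the data so that $x_1+\dots+x_t=(0,be_j)$. As $b\to\infty$, the normalized likelihood $w$ tends to the indicator of the means with index $j$. Consequently $\log Z_m(w)\to J\,r(m2^{-j})$, where $r(z)=\log(2\Phi(\sqrt z))$ and $\Phi$ is the standard normal distribution function.

In the limit, the terms $\Delta_{2t+1}(x^t)$ in this range of $t$ telescope to $J(r(2)-r(1))>0.09J$. Sum over $j$ in (2). The subtracted term is at most $2J$, and all remaining terms are nonnegative. ■

## 4 Regret Bounds for Exponential Families of Arbitrary Dimension

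Let $\mathcal X=\mathbb R^k$ and $P_\theta(x)=e^{\theta\cdot x-\psi(\theta)-V(x)}$, with $V$ finite everywhere. Let $\Theta_0=K$ be a nonempty compact convex set. Write $\mu(\theta)$ for the mean, $D$ for the KL divergence, and $G$ for a standard Gaussian vector.

For $\kappa\ge1$, we call the family *$\kappa$-conditioned* if

$$\mathbb E\,\varphi(G/\kappa)\le\mathbb E_\theta\,\varphi(X-\mu(\theta))\le\mathbb E\,\varphi(G)\quad\text{for all }\theta\in K\text{ and all convex }\varphi:\mathbb R^k\to\mathbb R.\tag{4}$$

After a linear change of coordinates, a Gaussian family with known covariance has $\kappa=1$.

More generally, (4) holds whenever $\mathrm{Id}\preceq\nabla^2V\preceq\kappa^2\mathrm{Id}$. The right inequality is then due to Hargé (2004), and both follow from stochastic localization (Eldan, 2013; Lee and Vempala, 2017). That construction writes $X-\mu(\theta)=\int_0^\infty C_u\,dB_u$, where $B$ is a Brownian motion and $C_u$ is the covariance of a linear tilt of $e^{-V(x)-u\|x\|^2/2}$. By the Cramér–Rao and Brascamp–Lieb inequalities, the eigenvalues of $C_u$ lie between $(\kappa^2+u)^{-1}$ and $(1+u)^{-1}$. Itô's formula, applied to the Gaussian smoothings of $\varphi$, then gives (4).

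In this section, $\lesssim$ and $\asymp$ hide constants that depend **only on $\kappa$**.

Applying (4) to $\varphi(y)=e^{v\cdot y}$ gives, for $\theta\in K$,

$$\frac{\|v\|^2}{2\kappa^2}\le D(\theta\|\theta+v)\le\frac{\|v\|^2}2.\tag{5}$$

Replacing one summand at a time shows that (4) also holds with $Y_h/\sqrt h$ in place of $X-\mu(\theta)$, where $Y_h=\sum_{i\le h}(X_i-\mu(\theta))$.

We measure the local size of $K$ by

$$f_\theta(y;b)=\sup_{v\in K-\theta}\Big(v\cdot y-\frac b2\|v\|^2\Big),\qquad\Lambda(s)=\sup_{\theta\in K}\mathbb Ef_\theta(sG;s^2),\qquad\Gamma(s)=\int_0^s\Lambda(u)\frac{du}u.$$

Equivalently, $f_\theta(sG;s^2)$ is the supremum of $u\cdot G-\|u\|^2/2$ over $u\in s(K-\theta)$. These sets increase with $s$, so $\Lambda$ is nondecreasing. The definition shows directly that $\Lambda(s)/s$ is bounded and nonincreasing. Hence $\Gamma$ is concave, and for $a\ge1$,

$$\Lambda(as)\le a\Lambda(s),\qquad \Gamma(as)\le a\Gamma(s).$$

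We use these facts without further comment.

Finally, for real $t\ge0$, define the local Shtarkov integrals

$$F_\theta(t,h)=\log Z_h\big(e^{-tD(\theta\|\cdot)}\big)=\log\mathbb E_\theta\exp\sup_{v\in K-\theta}\big(v\cdot Y_h-(t+h)D(\theta\|\theta+v)\big),$$

and let $F(t,h)=\sup_{\theta\in K}F_\theta(t,h)$. Note that $F(0,h)=R_h$.

**Proposition 3** *Let the family be $\kappa$-conditioned.*

*(a) If $b>\sigma^2>0$, then $\log\mathbb Ee^{f_\theta(\sigma G;b)}\le\frac{\sigma^2}{b-\sigma^2}\Lambda(b/\sigma)$.*

*(b) With $N=t+h$, we have $F(t,h)\ge\frac h{\kappa^2N}\Lambda(N/\sqrt h)$. If $N\ge2\kappa^2h$, then also $F(t,h)\le\frac{2\kappa^2h}N\Lambda(N/\sqrt h)$.*

*(c) Let $x^t$ have mean $\bar x$ and maximum likelihood estimate $\hat\theta\in K$. Its normalized likelihood is at most $e^{-tD(\hat\theta\|\cdot)}$, with equality if $\bar x=\mu(\hat\theta)$.*

**Proof:** (a) Put $s=b/\sigma$ and $f(g)=f_\theta(sg;s^2)$. Then

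$$f_\theta(\sigma G;b)=\frac{\sigma^2}b\,f(G).\tag{6}$$

The gradient of $f$ is the projection onto the convex set $s(K-\theta)$. This set contains $0$, so $\nabla f(g)\cdot g\ge\|\nabla f(g)\|^2$, and therefore $\|\nabla f\|^2\le2f$.

We now use Herbst's argument. The Gaussian log-Sobolev inequality states that $\mathrm{Ent}(e^{\lambda f})\le\frac{\lambda^2}2\mathbb E\|\nabla f\|^2e^{\lambda f}$ (Boucheron et al., 2013, Chapter 5). For $L(\lambda)=\log\mathbb Ee^{\lambda f(G)}$, it gives $\lambda L'-L\le\lambda^2L'$. Thus $(1-\lambda)L(\lambda)/\lambda$ is nonincreasing on $(0,1)$. Its limit at $0$ is $\mathbb Ef(G)\le\Lambda(s)$. Take $\lambda=\sigma^2/b$.

(b) By Jensen's inequality, (5) and (4),

$$F_\theta(t,h)\ge\mathbb Ef_\theta(Y_h;N)\ge\mathbb Ef_\theta(\sqrt h\,G/\kappa;N).$$

Identity (6) holds for all $b,\sigma>0$, so the supremum of the right side over $\theta$ is $\frac h{\kappa^2N}\Lambda(\kappa N/\sqrt h)$. This gives the lower bound.

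Since $e^{f_\theta(\cdot\,;b)}$ is convex, (5) and (4) also give $F_\theta(t,h)\le\log\mathbb E\exp f_\theta(\sqrt h\,G;N/\kappa^2)$. The upper bound follows from (a).

(c) The logarithm of the normalized likelihood is

$$t(\theta-\hat\theta)\cdot(\bar x-\mu(\hat\theta))-tD(\hat\theta\|\theta).$$

The first term is nonpositive, by first-order optimality of $\hat\theta$ on the convex set $K$. ■

Proposition 3 controls single rounds through $\Lambda$. The difficulty in adding them up is that the supremum defining $\Lambda$ may be attained at a different point of $K$ at each scale, and the data can visit all of these points. This is how the extra logarithm arose in Theorem 2. The next lemma shows that convexity rules it out.

Let

$$\rho(s)=\log\int(2\pi)^{-k/2}e^{-\mathrm{dist}(x,sK)^2/2}\,dx.$$

By sufficiency of the sample mean, the Gaussian family on $K$ has $R_m=\rho(\sqrt m)$.

**Lemma 3** *For every compact convex $K$ and every $s>0$,*

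$$s\rho'(s)\ge\tfrac23\Lambda(s)\qquad\text{and}\qquad\tfrac23\Gamma(s)\le\rho(s)\le6\Gamma(s).$$

**Proof:** For the first claim, rescale $K$ so that $s=1$. Let $\Pi$ be the projection onto $K$. It is a 1-Lipschitz gradient of a convex function, so its Jacobian $\nabla\Pi$ is almost everywhere symmetric with $0\preceq\nabla\Pi\preceq\mathrm{Id}$.

Let $X$ have density proportional to $e^{-\mathrm{dist}(x,K)^2/2}$, and put $U=X-\Pi X$. The gradient of $\frac12\mathrm{dist}(x,K)^2$ is $x-\Pi x$. Integration by parts therefore gives, for every Lipschitz vector field $\xi$,

$$\mathbb E[U\cdot\xi(X)]=\mathbb E[\operatorname{div}\xi(X)].\tag{7}$$

In particular, $\mathbb EU=0$. Differentiating $\mathrm{dist}(x,sK)^2=s^2\mathrm{dist}(x/s,K)^2$ under the integral, and then using (7), we obtain

$$\delta:=\rho'(1)=\mathbb E[U\cdot\Pi X]=\mathbb E\operatorname{tr}\nabla\Pi(X).$$

Fix $\theta\in K$ and let $f=f_\theta(\cdot\,;1)$. The vector $U$ is an outer normal to $K$ at $\Pi X$, so $f(U)\le(\Pi X-\theta)\cdot U$. Taking expectations gives $\mathbb Ef(U)\le\delta$.

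We next replace $U$ by an independent Gaussian $G$. For $0<\alpha<\pi/2$, let $f_\alpha(y)=\mathbb Ef(y+G\sin\alpha)$. This function is smooth, and $0\preceq\nabla^2f_\alpha\preceq\mathrm{Id}$ because $\nabla f$ is a projection. Put $M=\nabla^2f_\alpha(U\cos\alpha)$. Use Gaussian integration by parts for $G$, and use (7) with $\xi(x)=\nabla f_\alpha((x-\Pi x)\cos\alpha)$ for $U$. This gives

$$\begin{aligned}\frac d{d\alpha}\mathbb Ef(U\cos\alpha+G\sin\alpha)&=\sin\alpha\cos\alpha\;\mathbb E\big[\operatorname{tr}M-\operatorname{tr}\big(M(\mathrm{Id}-\nabla\Pi(X))\big)\big]\\&=\sin\alpha\cos\alpha\;\mathbb E\operatorname{tr}\big(M\,\nabla\Pi(X)\big)\\&\le\delta\sin\alpha\cos\alpha.\end{aligned}$$

Integrating over $\alpha$ yields $\mathbb Ef(G)\le\mathbb Ef(U)+\delta/2\le3\delta/2$. Since $\theta$ was arbitrary, the first claim follows. As $\rho(0)=0$, it implies $\rho\ge\frac23\Gamma$.

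For the upper bound, consider the Gaussian family on $sK$. By (3), $R_2-R_1\le\sup_{x_1}\Delta_2(x_1)$. Parts (c) and (a) of Proposition 3, the latter with $\sigma=1$ and $b=2$, then give

$$\rho(\sqrt2s)-\rho(s)\le\Lambda(2s)\le2\Lambda(s).$$

Summing over scales,

$$\rho(s)\le2\sum_{j\ge1}\Lambda(2^{-j/2}s)\le\frac2{\log\sqrt2}\,\Gamma(s)\le6\Gamma(s).\qquad■$$

**Proposition 4** *Every $\kappa$-conditioned family satisfies $R_m\asymp\Gamma(\sqrt m)$ for all $m\ge1$.*

**Proof:** The statistic $(X_1+\dots+X_m)/\sqrt m$ is one observation from a $\kappa$-conditioned family on $\sqrt mK$. We may therefore assume $m=1$. The Gaussian family is $\kappa$-conditioned too. By Lemma 3, it suffices to prove $R'\lesssim R$ for the one-round minimax regrets $R,R'$ of any two $\kappa$-conditioned families on $K$.

Write $\Lambda=\Lambda(1)$. Proposition 3(b) with $t=0$ gives $\Lambda\le\kappa^2R$.

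Suppose $K$ is covered by $M$ balls of radius $r$ with centers in $K$. On the ball with center $\theta$, the log-likelihood ratio to $P_\theta$ is at most $f_\theta(x-\mu(\theta);2)+r^2$. By (4) and Proposition 3(a),

$$R'\le\log M+r^2+2\Lambda.\tag{8}$$

First suppose $\Lambda<1/7$. Let $u=\min(1,\operatorname{diam}K)$. A segment of length $u$ in $K$ shows that $\Lambda\ge u/\sqrt{2\pi}-u^2/4\ge u/7$. Hence $\operatorname{diam}K\le7\Lambda<1$, and (8) with a single ball gives $R'\le9\Lambda\lesssim R$.

Otherwise $R\ge1/(7\kappa^2)$. Put $M=\lceil2e^R\rceil$ and $r^2=8\kappa^2\log M$. Suppose $K$ contains $M$ points at pairwise distance at least $r$, with densities $p_1,\dots,p_M$ in the first family. Applying (5) at the midpoints gives $\int\sqrt{p_ip_j}\le e^{-r^2/(8\kappa^2)}=1/M$ for $i\ne j$. Therefore

$$e^R\ge\int\max_ip_i\ge M-\sum_{i<j}\int\min(p_i,p_j)>\frac M2,$$

a contradiction. So $M$ balls of radius $r$ cover $K$, and (8) gives $R'\lesssim R+1\lesssim R$. ■

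We can now prove the main result.

**Theorem 4** *For every $\kappa\ge1$ there are constants $c,C>0$ such that the following holds for every $\kappa$-conditioned family, in every dimension, with every compact convex parameter set. Let $1\le h\le n$, and let $P$ be any receding-horizon strategy whose look-ahead is at most $h$ in rounds $1,\dots,n$. Then*

$$\mathcal R(P;n)\ge c\,R_{\lceil n^2/h\rceil},\qquad\mathcal R(P^{(h)};n)\le C\,R_{\lceil n^2/h\rceil},\qquad\mathcal R(P^{\rm lin};n)\le C\,R_n.$$

*In particular, the worst-case regret of SNML lies between $cR_{n^2}$ and $CR_{n^2}$.*

**Proof:** By Proposition 4, $R_{\lceil n^2/h\rceil}\asymp\Gamma(n/\sqrt h)$.

*Upper bounds.* For $t\ge4\kappa^2h$, the second part of Proposition 2, together with Proposition 3(b) and (c), gives

$$\Delta_{t+h}(x^t)\le\frac2hF(t/2,h)\le\frac{8\kappa^2}t\Lambda(t/\sqrt h).\tag{9}$$

For smaller $t$ we use $\Delta_{t+h}(x^t)\le R_h/h$. Then (2) yields

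$$\mathcal R(P^{(h)};n)\le(1+4\kappa^2)R_h+8\kappa^2\sum_{t=1}^n\frac{\Lambda(t/\sqrt h)}t\lesssim\Gamma(\sqrt h)+\Gamma(n/\sqrt h).$$

Since $\sqrt h\le n/\sqrt h$, this is the bound for $P^{(h)}$.

For $P^{\rm lin}$, let $N\in\{2t,2t+1\}$. If $t<4\kappa^2$, use $\Delta_N(x^t)\le R_1$. Otherwise put $i=\lfloor t/(4\kappa^2)\rfloor$. By (3), and by (9) with look-ahead $i$,

$$\Delta_N(x^t)\le\sup_{z^{N-i}}\Delta_N(z^{N-i})\le\frac{8\kappa^2}t\Lambda(t/\sqrt i)\lesssim\frac{\Lambda(\sqrt t)}t.$$

The claim follows from $\sum_{t\le n}\Lambda(\sqrt t)/t\le2\Gamma(\sqrt n)\lesssim R_n$.

*Lower bound.* Let

$$b_t=\sup_{x^t}\log\frac{S_{N_{t+1}}(x^t)}{S_{N_t}(x^t)}\ge0.$$

The ratio depends on $x^t$ only through $x_1+\dots+x_t$. Since $\mathcal X=\mathbb R^k$, these partial sums can be prescribed independently of each other. The subtracted term in (2) is at most $R_h$, and $R_h\le R_n\le\mathcal R(P;n)$. Therefore

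$$\sum_{t<n}b_t\le2\,\mathcal R(P;n).\tag{10}$$

Let $A=\lceil36\kappa^8\rceil$, and consider an integer $s$ with $Ah\le s\le n-Ah$. Fix $\theta\in K$ and a sequence $x^s$ with mean $\mu(\theta)$. By (3),

$$\log\frac{S_{N_{t+1}}(x^s)}{S_{N_t}(x^s)}\le b_t\qquad\text{for all } t\ge s.$$

Add these inequalities for $s\le t<s+Ah$. Since $N_s\le s+h$ and $N_{s+Ah}\ge s+Ah$, Proposition 3(c) gives

$$\sum_{t=s}^{s+Ah-1}b_t\ge\log\frac{S_{s+Ah}(x^s)}{S_{s+h}(x^s)}=F_\theta(s,Ah)-F_\theta(s,h).$$

Take the supremum over $\theta$ and apply Proposition 3(b):

$$\sum_{t=s}^{s+Ah-1}b_t\ge F(s,Ah)-F(s,h)\ge\Big(\frac{\sqrt A}{2\kappa^2}-2\kappa^2\Big)\frac hs\Lambda(s/\sqrt h)\ge\frac hs\Lambda(s/\sqrt h).$$

Suppose $n\ge2Ah$, and sum over $s$. Each $b_t$ occurs at most $Ah$ times, so

$$A\sum_{t<n}b_t\ge\sum_{s=Ah}^{n-Ah}\frac{\Lambda(s/\sqrt h)}s\ge\Gamma\Big(\frac{n-Ah}{\sqrt h}\Big)-\Gamma(A\sqrt h)\ge\frac12\Gamma(n/\sqrt h)-A\,\Gamma(\sqrt h).$$

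If $n<2Ah$, the last expression is nonpositive, so the outer inequality still holds. Together with (10) and $\Gamma(\sqrt h)\lesssim R_h\le\mathcal R(P;n)$, this proves $\Gamma(n/\sqrt h)\lesssim\mathcal R(P;n)$. ■

The lower bound lets the data jump freely, but the effect does not depend on wild sequences. Take the Gaussian family with $K=-K$. Then $\mathbb Ef_\theta$ is concave and even in $\theta$, so the supremum defining $\Lambda$ is attained at $0$. On the constant sequence $0,0,\dots$, SNML therefore already has regret

$$\sum_{t=0}^{n-1}F_0(t,1)\ge R_1+\sum_{N=2}^n\frac{\Lambda(N)}N\gtrsim\Gamma(n).$$

## 5 Examples

We evaluate the bounds for two Gaussian models, and then for two models outside the scope of Theorem 4.

### 5.1 Sobolev Ellipsoids

Let $K=\{\theta\in\mathbb R^k:\sum_ii^{2\alpha}\theta_i^2\le1\}$, with $\alpha>1/2$ and $k\ge n$. Constants here may depend on $\alpha$.

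For $1\le s\le n$, put $m=\lfloor s^{2/(2\alpha+1)}\rfloor$. The set $sK$ contains $[-1,1]^m\times\{0\}$, so $\Lambda(s)\ge m/4$. Treating the first $m$ coordinates separately from the others gives

$$\Lambda(s)\le \frac m2+s\Big(\sum_{i>m}i^{-2\alpha}\Big)^{1/2}.$$

For $s\le1$, the same upper bound holds with $m=0$. Hence $\Gamma(s)\asymp\Lambda(s)\asymp s^{2/(2\alpha+1)}$ on $[1,n]$, and

$$R_n\asymp n^{1/(2\alpha+1)},\qquad\mathcal R(P^{(h)};n)\asymp(n^2/h)^{1/(2\alpha+1)}.$$

The regret of SNML is of order $R_n^2$. No look-ahead $h=o(n)$ attains the minimax rate, whereas $P^{\rm lin}$ does.

### 5.2 The $\ell_1$ Ball

Let $K=\{\theta\in\mathbb R^k:\|\theta\|_1\le1\}$. Then $\Lambda(s)\le s\,\mathbb E\|G\|_\infty$, so $R_n=O(\sqrt{n\log2k})$.

On the other hand, the vector $u=(s/k)\operatorname{sign}(G)\in sK$ shows that $\Lambda(s)\ge s/4$ for $s\le k$. Thus SNML has *linear* regret for all $n\le k$, although NML has small regret per round as soon as $n\gg\log k$.

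### 5.3 Sobolev Ellipsoids with Erasures

In the model of Section 5.1, replace each outcome by an erasure symbol with probability $1/2$. The new minimax regret is $R_h'=\log\mathbb Ee^{\rho(\sqrt B)}\le R_h$, where $B$ is binomial with parameters $h$ and $1/2$.

Lemma 3 gives $\frac d{dm}\rho(\sqrt m)\ge\Lambda(\sqrt h)/(3h)$ for $0<m\le h$. Conditioning on the first $h-1$ erasure indicators therefore yields

$$R_h'-R_{h-1}'\ge\log\Big(1+\frac{\Lambda(\sqrt h)}{6h}\Big)\gtrsim\frac{R_h'}h.$$

On a sequence consisting only of erasures, the normalized likelihood is constant. By (2), the regret of $P^{(h)}$ on it is exactly $n(R'_h-R'_{h-1})$. So the first bound of Theorem 1 is tight, up to a constant, for all $h\le n$.

### 5.4 Boltzmann Machines

Let $\mathcal X=\{0,1\}^d$. Take the full exponential family whose statistics are the coordinates and their pairwise products, so that $k=d(d+1)/2$. The sufficient statistic of $n$ outcomes takes at most $(n+1)^k$ values, which gives $R_n\le k\log(n+1)$.

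Fix $y\ne0$. Heavily penalize the coordinates outside the support of $y$, and the disagreements between coordinates inside it. This shows that every distribution on $\{0,y\}$ is a limit of members of the family. The maximum likelihood of $t$ zeros followed by $y$ is thus $t^t/(t+1)^{t+1}\ge1/(e(t+1))$. Applying (2) to the all-zero sequence gives

$$\mathcal R(P^{(1)};n)\ge\sum_{t=1}^n\log\Big(1+\frac{2^d-1}{et}\Big)=\Big(\frac{2^d-1}e+o(1)\Big)\log n.$$

Without compactness, SNML can therefore be exponentially worse than NML, even in an exponential family. By Theorem 1, $P^{\rm lin}$ has regret $O(d^2\log^2n)$ for the same model.

### 5.5 Open Problem

The last example shows that Theorem 4 needs some assumption on the family. Condition (4), however, excludes families with bounded outcomes, such as products of Bernoulli distributions. For these, Propositions 2 and 3(c) still bound the regret by local Shtarkov integrals, since their proofs do not use (4). We do not know which global quantity replaces $R_{n^2/h}$ in a two-sided, dimension-free estimate.

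## 6 Look-Ahead and Curved Models

We return to fixed dimension and ask how much look-ahead is needed for the exact coefficient $k/2$ of the minimax regret (Rissanen, 1996).

Let $\mathcal X$ be finite, and let $\Theta_0\subset\mathbb R^k$ be compact and convex with nonempty interior. We call the model *smooth* if:

- $\ell_\theta=\log P_\theta$ is finite and $C^3$ on a neighborhood of $\Theta_0$;
- $\theta\mapsto P_\theta$ is one-to-one on $\Theta_0$;
- the Fisher information $I(\theta)$ is positive definite on $\Theta_0$.

A smooth model is *curved* if it is not contained in a $k$-dimensional exponential family.

**Theorem 5** *Let $P$ be a receding-horizon strategy for a smooth model.*

*(a) If $N_t/t\to\infty$ and $\log N_t/\log t\to1$, then $\mathcal R(P;n)\le(k/2+o(1))\log n$.*

*(b) If $N_t/t$ is bounded and the model is curved, there is $c>0$ such that $\mathcal R(P;n)\ge(k/2+c)\log n$ for all large $n$.*

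**Proof:** *The one-step price near the model.* For a distribution $Q$ on $\mathcal X$, consider the function $\theta\mapsto\mathbb E_Q\ell_\theta$ on $\Theta_0$. If $Q$ belongs to the model, this function has a unique maximizer and is strongly concave near it. By compactness, there is a neighborhood $\mathcal U$ of the model in the simplex with the following properties. The maximizer $\hat\theta(Q)$ is unique and continuous on $\mathcal U$, the matrix $H(Q)=-\mathbb E_Q\nabla^2\ell_{\hat\theta}$ is uniformly positive definite, and for some $c_0>0$,

$$\mathbb E_Q\ell_{\hat\theta}-\mathbb E_Q\ell_\theta\ge c_0\|\theta-\hat\theta\|^2\qquad(\theta\in\Theta_0).\tag{11}$$

The function $\tau(Q)=\operatorname{tr}\big(I(\hat\theta)H(Q)^{-1}\big)$ is continuous on $\mathcal U$ and equals $k$ on the model.

Let $x^{N-1}$ have empirical distribution $Q\in\mathcal U$. By (11), appending an outcome $x$ moves the maximizer by $O(1/N)$. Taylor expansion and first-order optimality give

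$$\log\frac{S_N(x^{N-1},x)}{S_{N-1}(x^{N-1})}\le\ell_{\hat\theta}(x)+\frac{\nabla\ell_{\hat\theta}(x)^TH(Q)^{-1}\nabla\ell_{\hat\theta}(x)}{2N}+O(N^{-2}).$$

Exponentiating and summing over $x$, we get

$$e^{\Delta_N(x^{N-1})}\le1+\frac{\tau(Q)}{2N}+O(N^{-2}).\tag{12}$$

Both displays are equalities when $\hat\theta$ stays at a fixed positive distance from the boundary of $\Theta_0$. For every sequence, $1\le e^{\Delta_N(x^{N-1})}\le|\mathcal X|$.

*The imagined future.* By (3), $e^{\Delta_N(x^t)}$ is the mean of $e^{\Delta_N(X^{N-1})}$ over $m=N-1-t$ imagined outcomes. Let $w$ be the normalized likelihood of $x^t$. Since $Z_m(w)\ge1$, the method of types (Cover and Thomas, 1991) shows that these outcomes have empirical distribution $T$ with probability at most

$$\sup_\theta w(\theta)\,e^{-mD(T\|P_\theta)}.\tag{13}$$

There are at most $(m+1)^{|\mathcal X|}$ types. The sum in (2) consists of one term $\Delta_N(x^t)$ for each $N\in(N_1,N_n]$, where $t$ is determined by $N_t<N\le N_{t+1}$.

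*(a)* Here $m/N\to1$ as $t\to\infty$. Fix $\varepsilon>0$. By (13), outside an event of probability exponentially small in $N$, the empirical distribution $Q$ of $X^{N-1}$ is so close to the model that $Q\in\mathcal U$ and $\tau(Q)\le k+\varepsilon$. Hence $\Delta_N(x^t)\le(k+2\varepsilon)/(2N)$ for all large $t$, uniformly in $x^t$. By (2), the regret is at most $(k/2+\varepsilon)\log N_n+O(1)$.

*(b)* Let $W_\theta=\operatorname{span}\{1,\partial_1\ell_\theta,\dots,\partial_k\ell_\theta\}$, a space of dimension $k+1$. Suppose all second derivatives of $\ell_\theta$ lie in $W_\theta$ at every interior $\theta$. Then $W_\theta$ is constant on the interior and contains every difference $\ell_\theta-\ell_{\theta'}$, so the model is not curved.

Hence there are an interior point $\theta_0$ and a function $g$, orthogonal to $W_{\theta_0}$ in $L^2(P_{\theta_0})$, such that $B=-\mathbb E_{\theta_0}[g\nabla^2\ell_{\theta_0}]\ne0$.

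For small $\varepsilon$ and $|u|\le\varepsilon$, the distribution $Q_u=(1+ug)P_{\theta_0}$ lies in the interior of $\mathcal U$. It has $\hat\theta(Q_u)=\theta_0$ and $H(Q_u)=I(\theta_0)+uB$. If $\beta_1,\dots,\beta_k$ are the eigenvalues of $I(\theta_0)^{-1}B$, then

$$\frac{\tau(Q_u)+\tau(Q_{-u})}2=\sum_i\frac1{1-u^2\beta_i^2}\ge k+u^2\sum_i\beta_i^2.\tag{14}$$

Take two infinite sequences whose empirical distributions converge to $Q_\varepsilon$ and $Q_{-\varepsilon}$. Along either one, the estimates $\hat\theta_t$ converge to $\theta_0$.

Let $t<N\le C_0t$, with $C_0$ fixed and $t$ large. By (11), Pinsker's inequality and Lipschitz continuity of $\theta\mapsto P_\theta$, expression (13) is at most $\exp(-c_1m\|T-P_{\hat\theta_t}\|_1^2)$ for some $c_1>0$. So for each $\zeta>0$, the event $m\|T-P_{\hat\theta_t}\|_1\ge\zeta t$ has probability exponentially small in $t$.

Outside this event, the empirical distribution of $X^{N-1}$ is within $\zeta+o(1)$ of $Q_{\pm\varepsilon t/N}$. Since $\zeta$ is arbitrary, the equality case of (12) gives

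$$\Delta_N(x^t)=\frac{\tau(Q_{\pm\varepsilon t/N})+o(1)}{2N},\qquad\text{uniformly for }t<N\le C_0t.$$

Choose $C_0$ with $N_{t+1}\le C_0t$ for all $t$. The subtracted term in (2) is then $O(1)$. By (14), the average of the regrets on the two sequences is at least

$$\frac12\Big(k+\frac{\varepsilon^2}{C_0^2}\sum_i\beta_i^2-o(1)\Big)\log n.$$

The worst-case regret is at least this average. ■

For an exponential family with $\Theta_0$ convex in the natural parameter, (11) and (12) hold for every $Q$, with $\tau\equiv k$. By (2) and (3), every schedule then has regret at most $\frac k2\log N_n+O(1)$. For $N_t=t$, this is the finite-alphabet case of the theorem of Kotłowski and Grünwald. Theorem 5(b) shows that its conclusion fails for every curved model.

## 7 Conclusions and Further Work

We determined, up to constants, the price of limited look-ahead in two settings. In the worst case over models it is $(n/h)R_h$. For each well-conditioned exponential family with a compact convex parameter set it is $R_{n^2/h}$. The success of SNML on compact exponential families thus rests on two facts: the model has no curvature, and squaring the horizon changes a logarithmic regret by only a constant factor. Looking as far ahead as the game has already lasted is within a logarithmic factor of minimax for every i.i.d. model with finite minimax regret.

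Two questions remain besides the one in Section 5.5. First, does $\mathcal R(P^{(1)};n)/R_{n^2}$ converge for natural classes such as Sobolev ellipsoids, and to what limit? Second, Proposition 2 relies on the i.i.d. structure of the model. Does it have an analogue for Markov models, or for prediction with side information?
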